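\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\trans}{\mathsf{T}}

\title{A nearly linear semi-direct least squares algorithm for polyharmonic kernel matrices with random targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a least squares algorithm of nearly linear complexity for $M\times N$ matrices generated by the Laplace and polyharmonic Green's functions in 2D and 3D, including the thin plate spline. The $M$ targets are independent and uniform in a square or cube, and the $N$ sources are either drawn in the same way or placed on a uniform grid. For any fixed $\delta>0$ and $M\ge(1+\delta)N$, with high probability, the algorithm attains backward error $\epsilon$ in $\bigO(M\log^{C}(M/\epsilon))$ exact arithmetic operations, precomputation included. No bound on the condition number is assumed. For these matrices, this improves on the $\bigO(M+N^{3/2})$ and $\bigO(M+N^{2})$ complexities of Ho and Greengard. The method combines small local factorizations, a direct solver near the boundary, and polylogarithmically many iterations. Its analysis rests on a local sampling inequality that holds as soon as the targets are denser than the sources. The result is asymptotic, and the constants that we obtain are very large.
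\end{abstract}

\section{Introduction}
Fitting scattered data by translates of a radial kernel $\phi$ leads to the linear least squares problem
\begin{equation}
 \min_{c}\|Ac-b\|,\qquad A_{ij}=\phi(|x_i-y_j|),
 \label{eqn:ls}
\end{equation}
with targets $x_1,\dots,x_M$ and sources $y_1,\dots,y_N$ in $\R^d$, where $M\ge N$. The matrix is dense and usually ill-conditioned. A QR factorization takes $\bigO(MN^2)$ operations, while unpreconditioned iterations can converge very slowly.

Ho and Greengard \cite{hg} showed how to exploit the hierarchically block separable (HBS) structure of $A$. They compress the matrix to precision $\epsilon$, embed it in a sparse one, and combine a sparse QR factorization with an iteration that is short if $A$ is not too ill-conditioned. Their complexity analysis treats sources and targets distributed uniformly, at different densities, over a common domain. The cost is linear in 1D but not in 2D or 3D (Table \ref{tab:complexity}), because the off-diagonal ranks grow like $N^{1-1/d}$. They identify this growth as an obstacle still to be overcome.

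In this paper, we overcome it for the Green's functions of $\Delta^m$, $m\ge1$, namely
\begin{equation}
 \phi(r)=r^{2m-2}\log r\quad(d=2),\qquad \phi(r)=r^{2m-3}\quad(d=3).
 \label{eqn:kernels}
\end{equation}
These include $\log r$, $1/r$, $r$, and the thin plate spline $r^2\log r$. We count exact operations on real numbers, including square roots and logarithms. Norms of vectors and matrices are Euclidean and spectral, and $\kappa(A)=\|A\|\|A^+\|$.

\begin{theorem}
\label{thm:main}
Fix $d\in\{2,3\}$, $m\ge1$, and $\delta>0$. Let $\phi$ be given by {\rm(\ref{eqn:kernels})}, and let $M\ge(1+\delta)N$ and $0<\epsilon<1/2$. Let the targets be independent and uniform in $[0,1]^d$. Let the sources be either further independent uniform points or the cell centers of a uniform grid on $[0,1]^d$. There is a deterministic algorithm for which the following holds with probability at least $1-M^{-10}$, simultaneously for all right-hand sides. Precomputation and each solve take
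$$\bigO\big(M\log^{C}(M/\epsilon)\big)$$
operations, where $C=C(d,m)$, and:
\begin{romannum}
\item Given $b\in\R^M$, the algorithm returns an exact minimizer of $\|\hat Ac-b\|$ for some matrix $\hat A$, depending on $b$, with $\|\hat A-A\|\le\epsilon\|A\|$.
\item If $A$ has full rank and $\epsilon\kappa(A)\le1$, then, given $b\in\R^N$, it returns the minimum-norm solution of the underdetermined system $A^\trans v=b$ with relative error at most $\epsilon$.
\end{romannum}
\end{theorem}

\begin{table}
\caption{Complexities at fixed precision for the matrices in Theorem \ref{thm:main}.}
\label{tab:complexity}
\begin{center}\footnotesize
\begin{tabular}{clll}
\hline
$d$ & Precomputation in \cite{hg} & Solution in \cite{hg} & Both phases, this paper\\
\hline
$2$ & $\bigO(M+N^{3/2})$ & $\bigO(M+N\log N)$ & $\bigO(M\log^CM)$\\
$3$ & $\bigO(M+N^{2})$ & $\bigO(M+N^{4/3})$ & $\bigO(M\log^CM)$\\
\hline
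\end{tabular}
\end{center}
\end{table}

Since $b$ must be read in (i), the bound is optimal up to logarithmic factors. To our knowledge, no nearly linear bound has been proved before for these rectangular problems.

Direct least squares solvers based on the URV factorization \cite{web,xxcb} remove the iteration from \cite{hg} but not the rank growth. For example, the recent 2D Fourier solver of Li and Liu \cite{liliu} retains an $N^{3/2}$ term. Fast matrix multiplication cannot close the gap in 3D, where the largest blocks already have $N^{4/3}$ entries. The radial basis function solver of Zhou and Huybrechs \cite{zh} is log-linear in 1D and quadratic in 2D. Nearly linear factorizations exist for square kernel matrices \cite{cmz,hy,mhdy} and for sparse least squares \cite{gd}, but their cost estimates assume rank bounds on intermediate matrices. When targets and sources coincide, (conditional) positive definiteness gives rigorous results on factorization \cite{sso} and on compression of the inverse \cite{afm}, as well as effective preconditioners \cite{blb,go}. This structure is absent from (\ref{eqn:ls}).

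A second difficulty comes from the sampling. The usual analysis of least squares at random points compares the discrete norm with a continuous one and needs $M\gtrsim N\log N$ \cite{cdl}. If $M=\bigO(N)$, the targets leave holes that contain arbitrarily many sources as $N$ grows; see \cite{gb} for the resulting instability in the bandlimited case. Almost sure full rank is known for thin plate splines \cite{dsv}, but it gives no quantitative control.

We prove instead that, outside a thin boundary layer, the samples control the fitted function except on clusters of polylogarithmic diameter. The proof is an induction on scales in the style of Fr\"ohlich and Spencer \cite{fs}, with targets added in small batches as in the sprinkling method of percolation theory \cite{grimmett}. Each cluster fits inside a small patch on which a dense factorization is affordable, whatever its conditioning. The boundary layer has one dimension fewer, and a sparse embedding like that of \cite{hg} handles it in nearly linear time.

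Sections \ref{sec:fields} and \ref{sec:sampling} establish the sampling inequality. Section \ref{sec:algorithm} describes the algorithm. Its accuracy and cost are analyzed in sections \ref{sec:error} and \ref{sec:complexity}, which together prove Theorem \ref{thm:main}. Section \ref{sec:conclusion} discusses what remains open.

\section{Polyharmonic fields}
\label{sec:fields}
Throughout, $C$ denotes constants depending only on $d$ and $m$. Cubes are axis-parallel, $aQ$ is the concentric dilate of $Q$, and an {\em $\ell$-cube} is a member of the grid $\ell\mathbb{Z}^d+[0,\ell)^d$. We write $\ball(z,r)$ for an open ball and $Q(z,r)=z+[-r,r]^d$.

Call $h$ {\em polyharmonic} if $\Delta^mh=0$. We use the classical analytic interior estimate \cite{acl}: there is $C_0\ge1$ such that, if $h$ is polyharmonic with $|h|\le1$ on $\ball(z,r)$, then
\begin{equation}
 |(\zeta\cdot\nabla)^ph(z)|\le p!\,(C_0|\zeta|/r)^p\qquad(\zeta\in\mathbb{C}^d,\ p\ge0).
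 \label{eqn:cauchy}
\end{equation}
The Taylor polynomial $T_ph$ of degree $p$ about $z$ is polyharmonic, and it follows that
\begin{equation}
 |h(x)-T_ph(x)|\le(C_0|x-z|/r)^p\qquad\mbox{if }|x-z|\le r/(2C_0).
 \label{eqn:taylor}
\end{equation}

Let $G$ be the multiple of $\phi(|\cdot|)$ that is a fundamental solution of $\Delta^m$. Let $g$ be $G$ times a fixed smooth cutoff that is supported in $\ball(0,1)$ and equals one near the origin. Then $g\in L^2$, and $G-g$ is smooth with polynomial growth. Let $Y\subset\R^d$ be a locally finite set of sources.

\begin{definition}[field]
A {\em field} on an open set $U$ is a function $u$ with $\Delta^mu=\sum_{y\in Y\cap U}c_y\delta_y$ in $U$. The $c_y$ are its {\em charges}. At points more than unit distance inside $U$, its {\em regular part} is the smooth function $\tilde u=u-\sum_yc_y\,g(\cdot-y)$. For a set $S$ of such points, put
$$\|u\|_S=\sup_{x\in S}\ \max\Big\{|\tilde u(x)|,\ \max_{|y-x|\le1}|c_y|\Big\}.$$
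\end{definition}

For $x\in S\setminus Y$, we have
\begin{equation}
 |u(x)|\le\Lambda(x)\|u\|_S,\qquad\Lambda(x)=1+\sum_y|g(x-y)|.
 \label{eqn:pointwise}
\end{equation}
If $r\ge2$ and $\ball(z,r)\subset U$, then on $\ball(z,r/2)$ the function
\begin{equation}
 h_r=u-\sum_{|y-z|<r}c_y\,G(\cdot-y)=\tilde u-\sum_{|y-z|<r}c_y\,(G-g)(\cdot-y)
 \label{eqn:hr}
\end{equation}
is polyharmonic.

We now show that a field that is small on part of a cube is small on all of it, despite its singularities. Let $B$ be a cube of large integer side $s$, and let $B^*=(\log s)B$. Call $B$ {\em regular} if $B^*$ contains at most $s^4$ sources, at mutual distances at least $e^{-s}$. In that case, the points of $B$ within $s^{-3}$ of $Y$ have measure $\bigO(s^{-2})$. Moreover, $\Lambda\le s^8$ at all points of $2B$ at distance at least $s^{-3}/4$ from $Y$.

\begin{lemma}
\label{lem:small}
Let $s$ be sufficiently large, let $B$ be regular, and let $u$ be a field with $\|u\|_{B^*}\le1$. Let $0<\sigma\le\exp(-s^6)$. If $|u|\le\sigma$ on a set $E\subset B$ of measure at least $|B|/s$, then
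$$\|u\|_B\le\sigma^\alpha,\qquad\alpha=(\log s)^{-4}.$$
\end{lemma}

\begin{proof}
Define
$$\Phi(\sigma)=e^{3s^5}\inf_{p\ge m}\,(s^{8p}\sigma+2^{-p})\ge\sigma,$$
where $p$ ranges over integers. The choice $p=\lfloor\log(1/\sigma)/(16\log s)\rfloor$ gives $\Phi(\sigma)\le\sigma^{1/(32\log s)}$ whenever $\sigma\le\exp(-s^{11/2})$. With $\sigma_1=\Phi(\sigma)$ and $\sigma_2=\Phi(\sigma_1)$, it therefore suffices to prove that $\|u\|_B\le\Phi(\sigma_2)$.

{\em Step 1: a small cube.} Remove from $E$ the points within $s^{-3}$ of $Y$, and divide $B$ into cubes of side $s^{-6}$. One of them, $Z$, satisfies $|E\cap Z|\ge|Z|/(2s)$. Its center $z$ is at distance at least $s^{-3}/2$ from $Y$. On $\ball(z,s^{-3}/4)$, the field is polyharmonic and bounded by $s^8$, so $|u-T_pu|\le s^8(Cs^{-3})^p$ on $Z$. The Remez inequality of Brudnyi and Ganzburg \cite{bg} states that
$$\sup_Z|P|\le\big(4d|Z|/|E\cap Z|\big)^p\sup_{E\cap Z}|P|$$
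for polynomials of degree at most $p$. Applying it to $T_pu$ gives $|u|\le\sigma_1$ on $Z$.

{\em Step 2: the charges.} Let $r_1=10C_0s$ and $r_2=12C_0r_1$. Number the sources in $\ball(z,r_2)\subset B^*$ as $y_k$, and fix one of them, $y_j$, in $\ball(z,r_1)$. The inverted points $a_k=(z-y_k)/|z-y_k|^2$ satisfy $|a_j-a_k|\ge e^{-s}/r_2^2$ for $k\ne j$. There are orthonormal $e_1,e_2$ such that $\zeta=e_1+\imath e_2$ obeys
$$|\zeta\cdot a_j|\ge|a_j|/2,\qquad|\zeta\cdot(a_j-a_k)|\ge s^{-3}|a_j-a_k|\quad\mbox{for all }k.$$
In 2D, any pair works. In 3D, a random pair has $|\zeta\cdot a|<\eta|a|$ with probability at most $\eta^2$, and $1/4+s^4s^{-6}<1$. The numbers $w_k=2\zeta\cdot a_k$ thus satisfy
$$|w_j|\ge1/r_1,\qquad|w_k|\le4s^3,\qquad|w_j-w_k|\ge e^{-2s}\quad(k\ne j).$$

Since $\zeta\cdot\zeta=0$, we have $(\zeta\cdot\nabla)^pF(|x|^2)=(2\zeta\cdot x)^pF^{(p)}(|x|^2)$ for smooth $F$. Hence, for $p\ge m$,
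$$\frac{1}{p!}(\zeta\cdot\nabla)^pG(z-y_k)=\beta_p\,|z-y_k|^{2m-d}\,w_k^p.$$
Here $\beta_p$ is a fixed multiple of the $p$th Taylor coefficient of $(1+w)^{m-1}\log(1+w)$ in 2D and of $(1+w)^{m-3/2}$ in 3D. In both cases, $|\beta_p|^{-1}\le Cp^m\le C2^p$. Apply (\ref{eqn:cauchy}) to $u$ on $Z$ and to $h_{r_2}$, which is bounded by $s^C$ on $\ball(z,r_2/2)$. As $4\sqrt2\,C_0/r_2\le1/(2r_1)$, we obtain
$$S_p:=\sum_kc_{y_k}|z-y_k|^{2m-d}w_k^p,\qquad|S_p|\le(Cs^6)^p\sigma_1+s^C(2r_1)^{-p}.$$
As in Prony's method, let $\Pi(w)=\prod_{k\ne j}(w-w_k)=\sum_i\pi_iw^i$. Then
$$\sum_i\pi_iS_{p+i}=c_{y_j}|z-y_j|^{2m-d}\,w_j^p\,\Pi(w_j).$$
We have $|\Pi(w_j)|\ge e^{-2s^5}$ and $\sum_i|\pi_i|(Cs^6)^i\le\exp(Cs^4\log s)$. It follows that $|c_{y_j}|\le\Phi(\sigma_1)=\sigma_2$.

{\em Step 3: the regular part.} The function $h_{r_1}$ is bounded by $s^C\sigma_2$ on $Z$ and by $s^C$ on $\ball(z,r_1/2)$. Estimate its Taylor coefficients by the first bound and its remainder by the second. Since $B\subset\ball(z,r_1/(4C_0))$, this gives $|h_{r_1}|\le s^C((Cs^7)^p\sigma_2+2^{-p})$ on $B$. By (\ref{eqn:hr}) and Step 2, $\|u\|_B\le\Phi(\sigma_2)$.
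\end{proof}

\section{Random sampling}
\label{sec:sampling}
In this section, $Y$ is either a Poisson process of unit intensity in $\R^d$ or the lattice $(\mathbb{Z}+1/2)^d$. The targets $X$ form an independent Poisson process of intensity $t$. For an $\ell$-cube $Q$, let $V(Q)$ be the space of fields on the interior of $4Q$, with the norm
$$q_X(u)=\max\Big\{\|u\|_{3Q},\ e^{\ell}\max_{x\in X\cap3Q}|u(x)|\Big\}.$$

\begin{definition}[defect]
The {\em defect} $k(Q,X)$ is the least codimension of a subspace of $V(Q)$ on which $\|u\|_Q\le q_X(u)/2$.
\end{definition}

The defect counts the degrees of freedom that the samples fail to control. It depends only on the points inside $4Q$ and cannot increase when targets are added. For large $\ell$, we always have
\begin{equation}
 k(Q,X)\le\#\{y\in Y:\dist(y,Q)\le\sqrt\ell\,\}+C\ell^{d/2}.
 \label{eqn:trivial}
\end{equation}
Indeed, if the charges at these sources vanish, then $|\nabla u|\le C\ell^{-1/2}\|u\|_{3Q}$ on $Q$ by (\ref{eqn:cauchy}). It then suffices that $u$ also vanish on a grid of spacing $\sqrt\ell/C$.

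{\em Remark}. A bound on such a codimension asserts the existence of finitely many continuous functionals on a separable space. The corresponding events are analytic sets, hence measurable in the completed probability space.

\begin{theorem}
\label{thm:sampling}
For every $t>1$, there is a sequence of scales $\ell_0^{20^n}$, $n\ge0$, with $\ell_0$ a power of two, such that for each $\ell$ in the sequence and each $\ell$-cube $Q$,
$$\Pr\{k(Q,X)>0\}\le\exp(-\ell^{1/150}).$$
\end{theorem}

\subsection{Passing to a larger scale}
The idea is as follows. In a block where the field is not yet controlled, Lemma \ref{lem:small} implies that nearly every new target removes one degree of freedom. Conversely, many degrees of freedom can remain only if many blocks are uncontrolled. The leave-one-out count used below is related to that for leverage scores in \cite{clmmps}.

\begin{lemma}
\label{lem:step}
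Fix an integer $J\ge1$. Let $\ell$ be a sufficiently large power of two and $L=\ell^{20}$. Suppose that $\Ex\,k(S,X)\le D\ell^d$ for the $\ell$-cubes $S$, where $\ell^{-1/3}\le D\le2$. For each $L$-cube $Q$, there is an event determined by $(X,Y)$, of probability at least $1-e^{-\ell}$, on which
$$\Ex\,[\,k(Q,X\cup X')\mid X,Y\,]\le(1+o(1))\,DL^d\,(1+\theta/D)^{-J}$$
for an independent Poisson process $X'$ of any intensity $J\theta>0$. The term $o(1)$ tends to zero as $\ell\to\infty$, uniformly in $t$, $D$, and $\theta$.
\end{lemma}

\begin{proof}
Put $s=\ell^2$, so that $L=s^{10}$, and call the $s$-cubes {\em blocks}. Let $D'=(1+\ell^{-1/10})D$. The event is that every block $B\subset2Q$ is regular and satisfies
\begin{equation}
 \sum_{S\subset B}k(S,X)\le D's^d,
 \label{eqn:budget}
\end{equation}
where the sum is over $\ell$-cubes. Regularity fails with probability at most $s^Ce^{-s}$. By (\ref{eqn:trivial}), each $k(S,X)$ exceeds $C\ell^d$ with probability at most $e^{-\ell^2}$. Truncate these variables at $C\ell^d$. They fall into $4^d$ classes of $(\ell/4)^d$ independent variables. By Hoeffding's inequality, their truncated sum exceeds $D's^d$ with probability at most
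$$4^d\exp(-\ell^{d-1/5}D^2/C)\le4^d\exp(-\ell^{17/15}/C).$$
A union bound gives the stated probability. We now fix $(X,Y)$ in this event.

Write $X'$ as a union of $J$ independent batches of intensity $\theta$, and let $X_j$ be $X$ together with the first $j$ batches. The norms $q_{X_j}$ refer to the large cube $Q$. For $-1\le j\le J$, let $Q_j\subset2Q$ be $Q$ enlarged by $(J-j)s^8$ on every side. With $\alpha=(\log s)^{-4}$, put
$$\tau_0=\exp(-s^7),\qquad\tau_{j+1}=\tau_j^{\alpha/2}.$$
For large $\ell$, we have $\tau_j^{1/2}\le\exp(-s^6)$ for all $j\le J$. Let $n_j$ be the least codimension of a subspace of $V(Q)$ on which
\begin{equation}
 \|u\|_{Q_j}\le\tau_j\,q_{X_j}(u).
 \label{eqn:nj}
\end{equation}
Then $k(Q,X\cup X')\le n_J$. Call a block $B\subset Q_{j-1}$ {\em resolved at stage $j$} if $\|u\|_B\le\tau_jq_{X_j}(u)$ for all $u\in V(Q)$. Let $F_j$ be the number of unresolved blocks in $Q_{j-1}$.

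{\em Step 1: only unresolved blocks contribute.} We claim that
\begin{equation}
 n_j\le D's^dF_j\qquad(0\le j\le J).
 \label{eqn:upper}
\end{equation}
For each $\ell$-cube $S$ in an unresolved block, impose the $k(S,X)$ linear conditions from the definition of the defect. By (\ref{eqn:budget}), there are at most $D's^dF_j$ of them. Suppose that $u$ satisfies them and that $q_{X_j}(u)\le1$. Then every $\ell$-cube $S\subset Q_{j-1}$ has
$$\|u\|_S\le\max\{\tau_j,\ e^{\ell-L},\ \|u\|_{3S}/2\}.$$
Starting in $Q_j$, we can iterate this $s^8/\ell$ times. Both $e^{\ell-L}$ and $2^{-s^8/\ell}$ are below $\tau_0\le\tau_j$, so (\ref{eqn:nj}) holds. This proves (\ref{eqn:upper}). In particular, $n_0\le(1+o(1))DL^d$, and $n_j<s^{31}$ for all $j$.

{\em Step 2: active targets lower the codimension.} Fix $0\le j<J$, let $\sigma=\tau_j^{1/2}$, and put $v(x;Z)=\sup\{|u(x)|:q_Z(u)\le1\}$. Call a point $x$ of batch $j+1$ {\em active} if
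$$x\in Q_j,\qquad\dist(x,Y)\ge s^{-3},\qquad v(x;X_{j+1}\setminus\{x\})>\sigma.$$
Take any $r\le n_j+1$ active points $x_1,\dots,x_r$. Choose fields $u_i$ with $|u_i(x_i)|>\sigma$ and $q_{X_{j+1}\setminus\{x_i\}}(u_i)\le1$. Let $\mathcal{U}$ be a subspace of codimension $n_j$ on which (\ref{eqn:nj}) holds. Consider
$$u=u_0+\sum_{i=1}^ra_iu_i,\qquad u_0\in\mathcal{U},\qquad q_{X_{j+1}}(u)\le1,$$
and put $a=\max_i|a_i|$. Then $q_{X_j}(u_0)\le1+ra$, so $\|u_0\|_{Q_j}\le\sigma^2(1+ra)$. Evaluate $u$ at an $x_i$ with $|a_i|=a$. There, $u$ and the $u_k$ with $k\ne0,i$ are at most $e^{-L}$ in magnitude. By (\ref{eqn:pointwise}),
$$\sigma a\le(e^{-L}+s^8\sigma^2)(1+ra)\le2s^8\sigma^2(1+ra).$$
Since $r\le s^{31}$, this gives $a\le4s^8\sigma$, and hence $\|u\|_{Q_j}\le s^{40}\sigma\le\tau_{j+1}$.

The bound on $a$ applies to every multiple of a representation of $u=0$. The $u_i$ are therefore linearly independent modulo $\mathcal{U}$. So $r=n_j+1$ is impossible, and we may take all the active points. The subspace $\mathcal{U}+\mathrm{span}\{u_i\}$ then shows that
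\begin{equation}
 n_{j+1}\le n_j-\#\{\mbox{active points}\}.
 \label{eqn:drop}
\end{equation}

{\em Step 3: counting the active targets.} The Mecke formula \cite[Theorem 4.1]{lp} states that $\Ex\sum_{x\in Z}f(x,Z\setminus\{x\})=\theta\int\Ex f(x,Z)\,dx$ for $f\ge0$ and a Poisson process $Z$ of intensity $\theta$. Thus the expected number of active points is
$$\theta\,\Ex\,\big|\{x\in Q_j:\dist(x,Y)\ge s^{-3},\ v(x;X_{j+1})>\sigma\}\big|.$$
By Lemma \ref{lem:small}, a block is resolved at stage $j+1$ if $v(\cdot\,;X_{j+1})\le\sigma$ on a fraction $1/s$ of it. Each unresolved block therefore contributes measure at least $(1-2/s)s^d$. With (\ref{eqn:upper}) and (\ref{eqn:drop}), this yields
$$\Ex\,n_{j+1}\le\Ex\,n_j-(1-2/s)\,\theta s^d\,\Ex F_{j+1}\le\Ex\,n_j-(1-2/s)\frac{\theta}{D'}\,\Ex\,n_{j+1}.$$
Hence $\Ex\,n_{j+1}\le(1+o(1))(1+\theta/D)^{-1}\Ex\,n_j$. Iterating $J$ times proves the lemma.
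\end{proof}

\subsection{Induction on scales}
We now prove Theorem \ref{thm:sampling}.

\begin{proof}
Say that $(t,\ell,D)$ {\em holds} if the expected defect of an $\ell$-cube at intensity $t$ is at most $D\ell^d$. Outside the event in Lemma \ref{lem:step}, the contribution to the expected defect is $\bigO(L^de^{-\ell/2})$, by (\ref{eqn:trivial}) and the Cauchy--Schwarz inequality. So, for $\theta\le1$ and $\ell^{-1/3}\le D\le2$,
\begin{equation}
 (t,\ell,D)\quad\mbox{implies}\quad\big(t+J\theta,\ \ell^{20},\ (1+o(1))D(1+\theta/D)^{-J}\big).
 \label{eqn:recursion}
\end{equation}
By monotonicity, it suffices to treat the final intensity $1+4\gamma$ with $0<\gamma\le1/4$. Put $D_*=(\gamma/800)^2$. We spend the intensity in three phases.

First, $(0,\ell,1+o(1))$ holds by (\ref{eqn:trivial}). Apply (\ref{eqn:recursion}) with $J=1$ and $\theta=\gamma D$. Each step divides $D$ by $1+\gamma$, up to a factor $1+o(1)$. If the starting scale is large enough, we reach $D\le D_*$ in a number of steps depending only on $\gamma$. The intensity used is at most
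$$(1+o(1))\,\gamma\sum_{i\ge0}(1+\gamma)^{-i}\le1+2\gamma.$$

Next, apply (\ref{eqn:recursion}) repeatedly with $J=400$ and $\theta=D^{1/2}$. At the new scale $L=\ell^{20}$, we may take the new density to be $\max\{D^{200},L^{-1/3}\}\le D^{20}$. All these steps together use intensity at most $800D_*^{1/2}=\gamma$. The ratio $\log(1/D)/\log\ell$ grows tenfold at each step until it reaches $1/3$, where it stays.

Finally, consider any scale at which $D=\ell^{-1/3}$, with the same $J$ and $\theta$. On the event of Lemma \ref{lem:step}, the conditional expected defect is at most $L^dD^{200}\le\ell^{60-200/3}\le1/2$. Thus $X'$ makes the defect zero with conditional probability at least $1/2$. Add $\lceil\ell^{1/7}\rceil$ independent copies of $X'$. Their total intensity is $400\ell^{-1/6}\lceil\ell^{1/7}\rceil\le\gamma$ for large $\ell$. The defect remains positive with probability at most
$$e^{-\ell}+2^{-\ell^{1/7}}\le\exp(-L^{1/150}).$$
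Discarding finitely many initial scales completes the proof.
\end{proof}

To allow $M\gg N$, we need a form of this result that is uniform in $t$. Call an $\ell$-cube $Q$ {\em stable} if all $u\in V(Q)$ satisfy
\begin{equation}
 \|u\|_Q\le\max\bigg\{\frac12\|u\|_{3Q},\ 2e^\ell\Big(\frac1t\sum_{x\in X\cap3Q}|u(x)|^2\Big)^{1/2}\bigg\}.
 \label{eqn:stable}
\end{equation}
Call a scale {\em admissible} if it belongs to the sequence given by Theorem \ref{thm:sampling} for the intensity $t_0=\min\{1+\delta,2\}$.

\begin{corollary}
\label{cor:stable}
If $t\ge1+\delta$ and $\ell$ is admissible, then an $\ell$-cube is unstable with probability at most $2\exp(-\ell^{1/150})$.
\end{corollary}

\begin{proof}
Split $X$ into $n=\lfloor t/t_0\rfloor\ge t/4$ independent processes of intensity at least $t_0$. By Markov's inequality, at least half of them have defect zero, except with the stated probability. For any $u$, one of these carries at most a fraction $2/n\le8/t$ of the sum in (\ref{eqn:stable}).
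\end{proof}

\section{Algorithm}
\label{sec:algorithm}
Rescale the domain to $\Omega=[0,R)^d$ with $R=N^{1/d}$, so that the sources have density one and the targets have density $t=M/N$. After multiplication by a scalar, $A_{ij}=K(x_i-y_j)$. Here $K=G$ in 3D, while in 2D, $K-G$ is a fixed multiple of $|x|^{2m-2}\log R$. In both cases, $K$ is a fundamental solution of $\Delta^m$. Set
$$\lambda=\lceil\log(M/\epsilon)\rceil,\qquad p=\lambda^2,\qquad W=\lambda^{10},\qquad\mu=(\epsilon/M)^3,\qquad\xi=2^{-p/2}.$$
The notation $\softO$ hides powers of $\lambda$. If $\lambda$ is below a constant depending on $d$, $m$, and $\delta$, or if $R\le W$, then a dense pivoted QR factorization costs $\softO(M)$, and we use it. Assume from now on that $\lambda$ is large and $R>W$. In particular, $\xi$ is below any fixed power of $\epsilon/M$ that occurs. We will show that, with high probability,
\begin{equation}
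 \begin{array}{l}
 \mbox{each 1-cube contains at most $\lambda^2$ of the $y_j$, and}\\
 \mbox{each cube of side $\lambda$ in $\Omega$ contains at least one.}
 \end{array}
 \label{eqn:sources}
\end{equation}

\subsection{Matrix compression}
By (\ref{eqn:taylor}), there is a constant $C_1\ge1$ with the following property. If a cube $T$ meets $\Omega$ and has side between $1$ and $3R$, then
\begin{equation}
 \sup_T\big|K(x-\cdot)-T_pK(x-\cdot)\big|\le M^C2^{-p}\qquad\mbox{for }x\in\Omega\setminus C_1T,
 \label{eqn:far}
\end{equation}
where the expansion is about the center of $T$.

We compress $A$ by a standard tree code \cite{bh}. Subdivide $\Omega$ dyadically until the leaves have side in $[W,2W)$. For each target $x$, descend from the root and stop at the first boxes $T$ with $x\notin C_1T$. Evaluate their contributions by (\ref{eqn:far}), using the moments of their charges up to degree $p$. Treat the remaining leaves directly. Every box used by $x$ satisfies $x\in3C_1T$, so there are $\bigO(\lambda)$ of them. This defines a matrix $\tilde A$ with $\|A-\tilde A\|\le\xi$, of the form
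\begin{equation}
 \tilde Ac=\mathbf{D}c+\mathbf{E}\mathbf{z},\qquad\mathbf{z}=\mathbf{T}\mathbf{z}+\mathbf{S}c.
 \label{eqn:embedding}
\end{equation}
The vector $\mathbf{z}$ lists the moments of all boxes, $\mathbf{S}$ forms those of the leaves, and the nilpotent matrix $\mathbf{T}$ passes moments from children to parents.

We will solve systems with $H=\tilde A^\trans\tilde A+\mu^2I$. Since $\xi\le\mu/10$, the form $\|c\|_H^2=c^\trans Hc$ is within a factor of two of
$$\cH(c)=\|Ac\|^2+\mu^2\|c\|^2.$$

\subsection{Local factorizations}
A {\em patch} is a cube $P=3S$, where $S$ is a $W$-cube meeting $\Omega$. Let $V_P$ consist of the vectors $c$, supported on the sources in $P$, such that $\sum_jc_jh(y_j)=0$ for all polyharmonic polynomials $h$ of degree at most $p$. On $V_P$, define the quadratic form
$$H_P(c)=\sum_{x_i\in C_1P}|(Ac)_i|^2+\mu^2\|c\|^2.$$
By (\ref{eqn:far}), the omitted part of $Ac$ has norm at most $\xi\|c\|$.

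A {\em boundary box} is a tree box touching $\partial\Omega$. Let $V_0$ consist of the vectors supported in the boundary leaves. On this space, we enforce the constraint in (\ref{eqn:embedding}) by weighting, as in \cite{hg}:
\begin{equation}
 H_0(c)=\min_{\mathbf{z}}\Big\{\|\mathbf{D}c+\mathbf{E}\mathbf{z}\|^2+\nu^2\|\mathbf{z}-\mathbf{T}\mathbf{z}-\mathbf{S}c\|^2+\mu^2\|c\|^2\Big\}.
 \label{eqn:H0}
\end{equation}
Here $\mathbf{z}$ is supported on the boundary boxes, and $\nu=(1+\|\mathbf{E}\|_F)(1+\|\mathbf{T}\|_F)^\lambda$, so that $\nu\ge\|\mathbf{E}(I-\mathbf{T})^{-1}\|$. The true moments are an allowed choice of $\mathbf{z}$, and
$$\tilde Ac=\mathbf{D}c+\mathbf{E}\mathbf{z}-\mathbf{E}(I-\mathbf{T})^{-1}(\mathbf{z}-\mathbf{T}\mathbf{z}-\mathbf{S}c)$$
for every $\mathbf{z}$. Hence $\|c\|_H^2/2\le H_0(c)\le\|c\|_H^2$ on $V_0$.

Below, sums over $P$ include the index $0$ unless stated otherwise. Let the columns of $I_P$ be an orthonormal basis of $V_P$ (the coordinate basis for $P=0$), and identify $H_P$ with its matrix in that basis. The preconditioner is the additive Schwarz operator
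$$\cB=\sum_PI_PH_P^{-1}I_P^\trans.$$
The precomputation phase builds (\ref{eqn:embedding}), factors the patch matrices, and factors the sparse matrix of the form in braces in (\ref{eqn:H0}).

\subsection{Over- and underdetermined systems}
The solution phase relies on the following estimate, proved in the next section.

\begin{proposition}
\label{prop:precond}
With probability at least $1-M^{-10}$, {\rm(\ref{eqn:sources})} holds and the eigenvalues of $\cB H$ lie in $[\lambda^{-C_2},C_2]$, where $C_2=C_2(d,m)$.
\end{proposition}

To solve $Hc_*=f$, start from $c=0$ and perform $\lceil C_2\lambda^{C_2+2}\rceil$ steps of
$$c\leftarrow c+C_2^{-1}\cB(f-Hc).$$
By Proposition \ref{prop:precond}, the result satisfies
\begin{equation}
 \|c-c_*\|_H\le\xi\|c_*\|_H.
 \label{eqn:iteration}
\end{equation}
For the overdetermined problem, take $f=\tilde A^\trans b$ and return $c$. For the underdetermined problem, take $f=b$ and return $\tilde Ac$.

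\section{Error analysis}
\label{sec:error}
The clusters introduced in this section serve only in the proof. The algorithm does not need to find them.

\subsection{Poorly sampled clusters}
We may generate the points by taking the processes of section \ref{sec:sampling}, with $t=M/N$, and conditioning $\Omega$ to contain exactly $M$ targets and $N$ sources. This event has probability at least $1/(CM)$.

Let $\ell$ be the largest admissible scale not exceeding $\log\lambda$, and let $\ell'=\ell^{8000}$. Then $\ell'$ is admissible, and
$$e^\ell\le\lambda,\qquad\ell'\ge(\log\lambda)^{400},\qquad\ell\ell'=o(\lambda).$$
Call a 1-cube $U$ {\em overloaded} if $\sum_{x\in X\cap U}\Lambda(x)^2>t\lambda^{22}$. Call $a\in\mathbb{Z}^d$ {\em blocked} if at least one of the following holds, and {\em free} otherwise:
\begin{itemize}
\item[(B0)] $Q(a,2\lambda^7)\not\subset\Omega$;
\item[(B1)] an unstable $\ell$-cube meets $Q(a,5\ell\ell')$;
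\item[(B2)] an unstable $\ell'$-cube or an overloaded 1-cube meets $Q(a,\lambda^7)$.
\end{itemize}
The set of free points depends only on the targets and sources in $\Omega$. A {\em chain} is a sequence of lattice points with steps of length at most $3$ in the maximum norm. Two blocked points belong to the same {\em cluster} if a chain of blocked points joins them. Each free point is a cluster by itself. All (B0) points lie in one cluster, $\Gamma_0$.

\begin{lemma}
\label{lem:clusters}
With probability at least $1-M^{-10}$, {\rm(\ref{eqn:sources})} holds, every cluster other than $\Gamma_0$ has diameter at most $C\lambda^9$, and $\Gamma_0$ lies within $C\lambda^9$ of $\R^d\setminus\Omega$.
\end{lemma}

\begin{proof}
It suffices to bound the failure probability before conditioning by $CMe^{-\lambda^2/4}$. For (\ref{eqn:sources}), this follows from Poisson tail bounds, applied to the grids of side $1$ and $\lambda/2$.

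For the clusters, we use path counting. Suppose that each cube of a grid of side at least one is marked with probability at most $\eta$, and that the marks are independent within each residue class modulo $10$. The probability that a given cube starts a self-avoiding path of $\lambda^2$ touching marked cubes is at most $(3^d\eta^{10^{-d}})^{\lambda^2}$. If $\eta$ is a small enough constant, no such path starts in $\Omega$, except with probability $CMe^{-\lambda^2}$.

First take the grid of side $5\ell\ell'$, and mark the cubes containing a (B1) point. By Corollary \ref{cor:stable}, $\eta\le C(\ell')^d\exp(-\ell^{1/150})=o(1)$. So every chain of (B1) points in $\Omega$ has diameter at most $C\lambda^2\ell\ell'\le\lambda^3$.

Next take the grid of side $\lambda^7$, and mark the cubes within $\lambda^4$ of a (B2) point. Since $g\in L^2$ has compact support, $\Ex\sum_{x\in X\cap U}\Lambda(x)^2\le Ct$. Therefore
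$$\eta\le C\lambda^{21}\big(\exp(-\log^2\lambda)+\lambda^{-22}\big)=o(1).$$
A chain of (B1) and (B2) points in $\Omega$ with diameter above $\lambda^3$ contains a (B2) point, and its stretches without one have diameter at most $\lambda^3$. It thus stays in marked cubes and has diameter at most $C\lambda^9$. This bounds the clusters other than $\Gamma_0$. For $\Gamma_0$, follow a chain until it first reaches a (B0) point.
\end{proof}

We work on this event from now on. Given $c\in\R^N$, let $u=\sum_jc_jK(\cdot-y_j)$, and put $\rho_a=\|u\|_{Q(a,4)}$ for free $a$.

\begin{lemma}
\label{lem:free}
We have $t\sum_{a\ {\rm free}}\rho_a^2\le\lambda^C\cH(c)$.
\end{lemma}

\begin{proof}
Let $E_a^2=t^{-1}\sum_{x_i\in Q(a,\lambda^4)}|u(x_i)|^2$. If all $\ell$-cubes meeting $Q(a,r)$ are stable and $r+2\ell\le\lambda^4$, then
$$\|u\|_{Q(a,r)}\le\max\{\|u\|_{Q(a,r+2\ell)}/2,\ 2e^\ell E_a\}.$$
The same holds with $\ell'$ in place of $\ell$. Since $a$ is free, we may start from $r=4$, apply this $2\ell'$ times at scale $\ell$, and then apply it $p$ times at scale $\ell'$. As $\|u\|_\Omega\le M^C\|c\|$, we get
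$$\rho_a\le\max\big\{2e^\ell E_a,\ 2\cdot4^{-\ell'}e^{\ell'}E_a,\ 2^{-p}M^C\|c\|\big\}\le2\lambda E_a+\xi\|c\|.$$
Now square and sum, using $t\sum_aE_a^2\le\lambda^C\|Ac\|^2$ and $M\xi^2\le\mu^2$.
\end{proof}

\subsection{Convergence of the iteration}
Each point lies in boundedly many of the cubes $C_1P$. There are $\bigO(N)$ patches, the part of $Ac_P$ omitted from $H_P$ has norm at most $\xi\|c_P\|$, and $N\xi^2\le\mu^2$. Together with $\cH\le4H_0$ on $V_0$, this gives
\begin{equation}
 \cH\Big(\sum_Pc_P\Big)\le C\sum_PH_P(c_P)\qquad(c_P\in V_P).
 \label{eqn:overlap}
\end{equation}
We need a converse. The main point is to cut the field only near free points.

\begin{lemma}
\label{lem:split}
Every $c\in\R^N$ can be written as $\sum_Pc_P$ with $c_P\in V_P$ and $\sum_PH_P(c_P)\le\lambda^C\cH(c)$.
\end{lemma}

\begin{proof}
{\em Step 1: cutting the field.} Choose a smooth $\psi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to one. For each cluster $\Gamma$, put
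$$\chi_\Gamma=\sum_{a\in\Gamma}\psi(\cdot-a),\qquad U_\Gamma=\chi_\Gamma\tilde u+\sum_j\chi_\Gamma(y_j)\,c_j\,g(\cdot-y_j).$$
The function $g_1=\Delta^m(G-g)$ is smooth and supported in $\ball(0,1)$, and $\Delta^m\tilde u=\sum_jc_jg_1(\cdot-y_j)$. We have
$$\Delta^mU_\Gamma=\sum_j\chi_\Gamma(y_j)c_j\delta_{y_j}+f_\Gamma,\qquad f_\Gamma=\Delta^m(\chi_\Gamma\tilde u)-\sum_j\chi_\Gamma(y_j)c_jg_1(\cdot-y_j).$$
Thus $\sum_\Gamma f_\Gamma=0$, and $f_\Gamma(z)=0$ if $\chi_\Gamma$ is constant on $\ball(z,1)$.

Let $\cF_\Gamma$ be the set of free points within distance $3$ of $\Gamma$ in the maximum norm, and put $\rho_\Gamma=\max_{a\in\cF_\Gamma}\rho_a$. Suppose that $\chi_\Gamma$ is not constant on $\ball(z,1)$. Then the interior of $Q(z,2)$ contains a lattice point in $\Gamma$ and one outside $\Gamma$. They cannot both be blocked, so $z\in Q(a,2)$ for some $a\in\cF_\Gamma$. At such $z$, (\ref{eqn:hr}) with $r=2$, (\ref{eqn:cauchy}), and (\ref{eqn:sources}) bound the derivatives of $\tilde u$ up to order $2m$ by $C\lambda^2\rho_a$. Hence
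\begin{equation}
 \mathrm{supp}\,f_\Gamma\subset\bigcup_{a\in\cF_\Gamma}Q(a,2),\qquad|f_\Gamma|\le C\lambda^2\rho_\Gamma.
 \label{eqn:f}
\end{equation}

{\em Step 2: moving $f_\Gamma$ onto the sources.} We use the norming set argument of \cite{jsw}. Let $z\in Q(a,2)$ with $a$ free, so that $Q(z,\lambda^6)\subset\Omega$. Let $h$ be a polynomial of degree at most $p$ whose maximum modulus on this cube is one. Markov's polynomial inequality gives $|\nabla h|\le Cp^2/\lambda^6=C/\lambda^2$ there. By (\ref{eqn:sources}), $|h|\ge1/2$ at some source in the cube. By duality, there are weights $w_j(z)$, supported on the sources in $Q(z,\lambda^6)$, such that
\begin{equation}
 \sum_j|w_j(z)|\le2,\qquad\sum_jw_j(z)h(y_j)=h(z)\quad\mbox{whenever }\deg h\le p.
 \label{eqn:weights}
\end{equation}
Take the weights of least Euclidean norm with these properties; they depend measurably on $z$. Define $c_\Gamma\in\R^N$ by
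$$(c_\Gamma)_j=\chi_\Gamma(y_j)c_j+\int f_\Gamma(z)w_j(z)\,dz.$$
The weights do not depend on $\Gamma$, so $\sum_\Gamma c_\Gamma=c$.

By Lemma \ref{lem:clusters}, $c_{\Gamma_0}$ is supported within $C\lambda^9<W$ of $\partial\Omega$, so it lies in $V_0$. Assign each $\Gamma\ne\Gamma_0$ to a patch $P=3S$ such that $S$ meets $\Gamma$. Then $c_\Gamma$ is supported in $P$. Moreover, $U_\Gamma$ has compact support. For a polyharmonic polynomial $h$ of degree at most $p$, we therefore have
$$\sum_j(c_\Gamma)_jh(y_j)=\langle\Delta^mU_\Gamma,h\rangle=0.$$
Thus $c_\Gamma\in V_P$.

{\em Step 3: estimating the pieces.} Let $\Gamma\ne\Gamma_0$. Since $K*\Delta^mU_\Gamma=U_\Gamma$, at a target $x=x_i$ we have
\begin{align*}
 (Ac_\Gamma)_i-\chi_\Gamma(x)u(x)={}&\sum_j\big(\chi_\Gamma(y_j)-\chi_\Gamma(x)\big)c_j\,g(x-y_j)\\
 &-\int f_\Gamma(z)\Big[K(x-z)-\sum_jw_j(z)K(x-y_j)\Big]dz.
\end{align*}
The first sum vanishes unless $x\in Q(a,2)$ for some $a\in\cF_\Gamma$, and then it is at most $\Lambda(x)\rho_\Gamma$ in magnitude.

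Suppose that $x\in Q(a,\lambda^7)$ for some $a\in\cF_\Gamma$. All distances in the integral are then $\bigO(W)$, and $|K-g|\le\lambda^C$ at such distances. By (\ref{eqn:f}), (\ref{eqn:weights}), and $g\in L^1$, the integral is bounded by $\lambda^C\Lambda(x)\rho_\Gamma$. These targets lie in at most $\lambda^C$ 1-cubes, none of them overloaded, so their values of $\Lambda(x)^2$ sum to at most $t\lambda^C$. Every other target lies outside $C_1Q(z,\lambda^6)$, and the bracket is at most $3M^C2^{-p}\le\xi$ by (\ref{eqn:far}) and (\ref{eqn:weights}). Altogether,
$$\sum_i|(Ac_\Gamma)_i-\chi_\Gamma(x_i)(Ac)_i|^2\le\lambda^Ct\rho_\Gamma^2,\qquad\sum_j|(c_\Gamma)_j-\chi_\Gamma(y_j)c_j|^2\le\lambda^C\rho_\Gamma^2.$$
Now $\sum_\Gamma\chi_\Gamma^2\le1$, $\mu\le1\le t$, and each free point belongs to at most $7^d$ sets $\cF_\Gamma$. By Lemma \ref{lem:free},
$$\sum_{\Gamma\ne\Gamma_0}\cH(c_\Gamma)\le2\cH(c)+\lambda^Ct\sum_{a\ {\rm free}}\rho_a^2\le\lambda^C\cH(c).$$
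Let $c_P$ be the sum of the at most $W^d$ vectors $c_\Gamma$ assigned to the patch $P$. Since $H_P\le\cH$ for patches, $\sum_{P\ne0}H_P(c_P)\le\lambda^C\cH(c)$. The remaining piece is $c_0=c_{\Gamma_0}=c-\sum_{P\ne0}c_P$, and (\ref{eqn:overlap}) gives $H_0(c_0)\le2\cH(c_0)\le\lambda^C\cH(c)$.
\end{proof}

Since the spaces $V_P$ span $\R^N$, the matrix $\cB$ is invertible. The additive Schwarz identity \cite[Lemma 2.5]{tw} states that
$$c^\trans\cB^{-1}c=\min\Big\{\sum_PH_P(c_P):c=\sum_Pc_P,\ c_P\in V_P\Big\}.$$
Proposition \ref{prop:precond} now follows from (\ref{eqn:overlap}) and Lemmas \ref{lem:clusters} and \ref{lem:split}.

\subsection{Accuracy of the solution}
By (\ref{eqn:sources}), any target has a source at distance between $R/8$ and $R/2$. Hence $\|A\|\ge R^{2m-d}/C\ge1/M$. It follows that $\|\tilde A\|\le\|H\|^{1/2}\le2\|A\|$.

For Theorem \ref{thm:main}(i), we use two classical rank-one perturbations (see \cite[Chapter 20]{higham}). We may assume that $b\ne0$. Let $r=b-\tilde Ac$ and $\eta=\epsilon\|A\|/2$, and note that $\mu\le\eta/2$. We have $\tilde A^\trans r=\mu^2c+H(c_*-c)$ and $\|c_*\|_H\le\|b\|$. By (\ref{eqn:iteration}),
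$$\|\tilde A^\trans r\|\le\mu^2\|c\|+2\xi\|A\|\|b\|.$$
If $\|r\|\le\eta\|c\|$, put $\hat A=\tilde A+rc^\trans/\|c\|^2$. Then $\hat Ac=b$ and $\|\hat A-\tilde A\|\le\eta$. Otherwise, put $\hat A=\tilde A-rr^\trans\tilde A/\|r\|^2$. Then $\hat A^\trans r=0$ and $b-\hat Ac$ is a multiple of $r$, so $c$ satisfies the normal equations for $\hat A$. In this case, $\|b\|\le\|r\|+2\|A\|\|c\|\le5\|r\|/\epsilon$, so
$$\|\hat A-\tilde A\|=\frac{\|\tilde A^\trans r\|}{\|r\|}\le\frac{\mu^2}{\eta}+\frac{10\xi\|A\|}{\epsilon}\le\eta.$$
In both cases, $\|\hat A-A\|\le\eta+\xi\le\epsilon\|A\|$.

For (ii), let $v=(A^+)^\trans b$ and $\tilde v=(\tilde A^+)^\trans b$. The least singular value $\sigma$ of $A$ is at least $\epsilon\|A\|\ge\epsilon/M$, and that of $\tilde A$ is at least $\sigma/2$. Also, $\|b\|\le\|A\|\|v\|\le\sigma\|v\|/\epsilon$. Wedin's bound for matrices of equal rank \cite{wedin} is $\|\tilde A^+-A^+\|\le2\|A^+\|\|\tilde A^+\|\|\tilde A-A\|$. This bound, the singular value decomposition of $\tilde A$, and (\ref{eqn:iteration}) give, respectively,
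$$\|\tilde v-v\|\le\frac{4\xi M}{\epsilon^2}\|v\|,\qquad\|\tilde Ac_*-\tilde v\|\le\frac{4\mu^2}{\sigma^2}\|\tilde v\|,\qquad\|\tilde A(c-c_*)\|\le\frac{2\xi}{\epsilon}\|v\|.$$
Since $\mu/\sigma\le(\epsilon/M)^2$, the three errors sum to at most $\epsilon\|v\|$.

\section{Complexity analysis}
\label{sec:complexity}
It remains to show that the precomputation and each iteration cost $\softO(M)$ under (\ref{eqn:sources}).

\subsection{Compression and patch factorizations}
There are $\bigO(N)$ tree boxes, each with $\softO(1)$ moments, and each leaf contains $\softO(1)$ sources. Every row of $\mathbf{D}$, $\mathbf{E}$, $\mathbf{S}$, and $\mathbf{T}$ has $\softO(1)$ nonzero entries, which can be computed in $\softO(1)$ operations. Thus building (\ref{eqn:embedding}), applying $\tilde A$ or $\tilde A^\trans$, and assembling the sparse matrix in (\ref{eqn:H0}) all cost $\softO(M)$.

Each of the $\bigO(N)$ patches contains $\softO(1)$ sources, and each target enters boundedly many of the patch forms. Their bases, matrices, and Cholesky factors therefore cost $\softO(M)$ in total to compute and to apply.

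\subsection{Boundary factorization}
The form in braces in (\ref{eqn:H0}) is positive definite in $(c,\mathbf{z})$, and $H_0^{-1}$ is the $(c,c)$ block of the inverse of its matrix. We compute a Cholesky factorization of this matrix by nested dissection \cite{george}.

Each variable belongs to a boundary box $T$, with $\softO(1)$ variables per box. Put $T^*=3C_1T\cap\Omega$. Two variables are coupled only through a common target or through the relation between a box and its children or charges. In either case, their sets $T^*$ intersect. Assign each variable to the smallest tree box containing its set $T^*$, and eliminate the variables from the finest assigned boxes to the coarsest.

Coupled variables are assigned to nested boxes. Consider the elimination of those assigned to a box $Q$ of side $r$. Any path from them through previously eliminated variables stays among variables assigned within $Q$. Hence every remaining variable involved, after fill-in, has a set $T^*$ that meets $Q$ and lies in no child of $Q$.

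We count such boxes $T$ by their side $r'$. For $r'\ge r/C$, there are $\bigO(1)$ at each level. For smaller $r'$, the set $T^*$ crosses a hyperplane that contains a face of a child of $Q$ and passes through the interior of $\Omega$. That hyperplane is at distance at least $r/2$ from the faces of $\Omega$ parallel to it. So $T$ touches a face of $\Omega$ perpendicular to it, which leaves $\bigO((r/r')^{d-2})$ possibilities.

The elimination at $Q$ thus involves a dense matrix of order $\softO(r^{d-2})$. Only boundary boxes receive variables, and there are $\bigO((R/r)^{d-1})$ of side $r$. Summing over the levels, the cost is
$$\softO\Big(\sum_r(R/r)^{d-1}r^{3(d-2)}\Big)=\softO(R^d)=\softO(N)\qquad(d=2,3).$$
The triangular solves cost no more. The iteration has $\softO(1)$ steps, so the proof of Theorem \ref{thm:main} is complete.

\section{Generalizations and conclusions}
\label{sec:conclusion}
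We have shown that Laplace and polyharmonic least squares problems on a square or cube can be solved in nearly linear time when the targets are uniformly random and outnumber the random or gridded sources by any fixed factor. Large off-diagonal ranks are encountered only along the boundary, where they are small enough to be affordable.

The result is narrower in scope than the algorithm of \cite{hg}, which accepts any HBS matrix. We do not treat arbitrary point sets, points on surfaces, or the case $M=N$. Lemma \ref{lem:small} uses the exact form of the kernels (\ref{eqn:kernels}), so the Helmholtz, Yukawa, and multiquadric kernels require further work. For $d\ge4$, the boundary factorization is no longer nearly linear.

Finally, the power of the logarithm and the size at which our estimates take effect are both very large. We have not implemented the method or analyzed rounding errors, which matter here because normal equations are used. It would be useful to learn whether patches of moderate size, with local QR factorizations and a Krylov iteration, give a competitive solver in floating point arithmetic.

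\begin{thebibliography}{99}
\bibitem{afm} {\sc N. Angleitner, M. Faustmann, and J. M. Melenk}, {\em $\mathcal{H}$-inverses for RBF interpolation}, arXiv:2109.05763, 2021.
\bibitem{acl} {\sc N. Aronszajn, T. M. Creese, and L. J. Lipkin}, {\em Polyharmonic Functions}, Clarendon Press, 1983.
\bibitem{bh} {\sc J. Barnes and P. Hut}, {\em A hierarchical $O(N\log N)$ force-calculation algorithm}, Nature, 324 (1986).
\bibitem{blb} {\sc R. K. Beatson, W. A. Light, and S. Billings}, {\em Fast solution of the radial basis function interpolation equations: Domain decomposition methods}, SIAM J. Sci. Comput., 22 (2000).
\bibitem{bg} {\sc Yu. A. Brudnyi and M. I. Ganzburg}, {\em On an extremal problem for polynomials in $n$ variables}, Math. USSR Izv., 7 (1973).
\bibitem{cdl} {\sc A. Cohen, M. A. Davenport, and D. Leviatan}, {\em On the stability and accuracy of least squares approximations}, Found. Comput. Math., 13 (2013).
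\bibitem{clmmps} {\sc M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford}, {\em Uniform sampling for matrix approximation}, in Proc. ITCS, 2015.
\bibitem{cmz} {\sc E. Corona, P.-G. Martinsson, and D. Zorin}, {\em An $O(N)$ direct solver for integral equations on the plane}, Appl. Comput. Harmon. Anal., 38 (2015).
\bibitem{dsv} {\sc F. Dell'Accio, A. Sommariva, and M. Vianello}, {\em Random sampling and unisolvent interpolation by almost everywhere analytic functions}, Appl. Math. Lett., 145 (2023).
\bibitem{fs} {\sc J. Fr\"ohlich and T. Spencer}, {\em Absence of diffusion in the Anderson tight binding model for large disorder or low energy}, Comm. Math. Phys., 88 (1983).
\bibitem{go} {\sc C. J. Geoga and M. O'Neil}, {\em Linear-cost polyharmonic spline interpolation of arbitrary degree}, arXiv:2608.11462, 2026.
\bibitem{george} {\sc A. George}, {\em Nested dissection of a regular finite element mesh}, SIAM J. Numer. Anal., 10 (1973).
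\bibitem{gd} {\sc A. Gnanasekaran and E. Darve}, {\em Hierarchical orthogonal factorization: Sparse least squares problems}, arXiv:2102.09878, 2021.
\bibitem{grimmett} {\sc G. Grimmett}, {\em Percolation}, 2nd ed., Springer, 1999.
\bibitem{gb} {\sc K. Gr\"ochenig and R. F. Bass}, {\em Random sampling of entire functions of exponential type in several variables}, arXiv:0706.3818, 2007.
\bibitem{higham} {\sc N. J. Higham}, {\em Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, 2002.
\bibitem{hg} {\sc K. L. Ho and L. Greengard}, {\em A fast semi-direct least squares algorithm for hierarchically block separable matrices}, SIAM J. Matrix Anal. Appl., 35 (2014); arXiv:1212.3521.
\bibitem{hy} {\sc K. L. Ho and L. Ying}, {\em Hierarchical interpolative factorization for elliptic operators: Integral equations}, Comm. Pure Appl. Math., 69 (2016).
\bibitem{jsw} {\sc K. Jetter, J. St\"ockler, and J. D. Ward}, {\em Error estimates for scattered data interpolation on spheres}, Math. Comp., 68 (1999).
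\bibitem{lp} {\sc G. Last and M. Penrose}, {\em Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{liliu} {\sc Y. Li and J. Liu}, {\em A superfast direct solver for the 2D type-II inverse nonuniform discrete Fourier transform based on hierarchically semiseparable matrices}, arXiv:2607.00928, 2026.
\bibitem{mhdy} {\sc V. Minden, K. L. Ho, A. Damle, and L. Ying}, {\em A recursive skeletonization factorization based on strong admissibility}, arXiv:1609.08130, 2016.
\bibitem{sso} {\sc F. Sch\"afer, T. J. Sullivan, and H. Owhadi}, {\em Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity}, arXiv:1706.02205, 2017.
\bibitem{tw} {\sc A. Toselli and O. Widlund}, {\em Domain Decomposition Methods: Algorithms and Theory}, Springer, 2005.
\bibitem{wedin} {\sc P.-\AA. Wedin}, {\em Perturbation theory for pseudo-inverses}, BIT, 13 (1973).
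\bibitem{web} {\sc H. Wilber, E. N. Epperly, and A. H. Barnett}, {\em Superfast direct inversion of the nonuniform discrete Fourier transform via hierarchically semi-separable least squares}, arXiv:2404.13223, 2024.
\bibitem{xxcb} {\sc Y. Xi, J. Xia, S. Cauley, and V. Balakrishnan}, {\em Superfast and stable structured solvers for Toeplitz least squares via randomized sampling}, SIAM J. Matrix Anal. Appl., 35 (2014).
\bibitem{zh} {\sc Y. Zhou and D. Huybrechs}, {\em Efficient least squares approximation and collocation methods using radial basis functions}, arXiv:2308.14490, 2023.
\end{thebibliography}

\end{document}
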